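# Variable selection with misclassified responses and no validation data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection with misclassified binary responses ordinarily relies on a validation sample or on a parametric model for the errors. We show that sparse logistic regression can do without both. The misclassification probabilities may be arbitrary measurable functions of the covariates, subject to two restrictions. They are bounded by a constant below $1/2$. They are also constant along one unknown direction, which involves boundedly many continuous covariates and has a non-vanishing effect on the response. We assume a coefficient vector of bounded norm and sub-Gaussian covariates, with known or accurately estimated conditional laws of full support for small groups of continuous covariates. With $p$ covariates and at most $c\{n/\log(np)\}^{1/2}$ active ones, a polynomial-time procedure selects the true model once the nonzero coefficients exceed $C\{\log(np)/n\}^{1/2}$. For $p\ge n$, error-free responses require the same order. When the unknown direction is a single covariate and the covariate law is known, we obtain asymptotic normality under slightly stronger conditions. If the covariates are bounded, or only the sum of the two error probabilities is bounded away from one, $O(\log(np))$ validated responses suffice. Lower bounds show that the invariance, the threshold $1/2$, and information about the covariate law cannot be dropped.

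## 1 Introduction

Penalized likelihood methods such as the Lasso (Tibshirani, 1996), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) are the standard tools for variable selection. They take the recorded response at face value. When a binary response is misclassified with probabilities that depend on the covariates, a covariate that affects only the recording can look active, and an active covariate can be masked.

Guo, Yi and Wang (2026) established oracle properties for this problem. They keep the dimension fixed and observe the true response for a positive fraction of the subjects. The misclassification probabilities either follow a parametric model or are estimated by kernel smoothing, which requires smoothness that grows with the number of continuous covariates. They leave growing dimension as an open problem. Since true responses are the expensive part of such a study, it is also natural to ask how many of them are needed.

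Without validation data, the available results impose more structure. Hausman, Abrevaya and Scott-Morton (1998) and Duan et al. (2021) treat constant error rates, and Hochstedler Webb and Wells (2023) use logistic models for the rates. Song et al. (2020) obtain optimal high-dimensional estimation rates when the error rates are constant and known. The closest work is Lewbel (2000). He proves identification, even for an unknown link, when the error probabilities are unknown functions that exclude a *designated* continuous regressor. Mondal and Wang (2024) derive bounds from a designated discrete instrument. Designating such a regressor presupposes part of the answer to the selection problem, because one must already know that it is active and plays no role in the errors.

In this paper we assume only that an excluded direction *exists*. We call it an anchor. The error probabilities can depend on all other directions in an arbitrary way, and we never estimate them. Under the conditions of Section 2, which include a logit link and knowledge of the covariate law, we prove the following.

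1. No validation data are needed for exact selection at the error-free rate when $p\ge n$ (Theorem 1). Asymptotic normality holds when the anchor is a single unknown covariate (Theorem 2).
2. Under weaker conditions on the errors and on the covariate support, a logarithmic number of validated responses suffices (Theorem 3).
3. Without an anchor, selection at this rate requires validating a positive fraction of the sample (Theorem 4).

The main difficulty is that a direction can be almost an anchor, so the data cannot tell which directions are valid. We resolve this with estimating functions that are approximately unbiased when *any one* of several directions is an anchor. Their Jacobian is positive definite when the first direction is an anchor, whatever the error mechanism.

Several ingredients come from elsewhere. Annihilating a nuisance function by a linear operator is the idea of functional differencing (Bonhomme, 2012). Products of restrictions are used for invalid instruments by Sun, Liu and Tchetgen Tchetgen (2023). We also use identification at infinity (Chamberlain, 1986), selection by pairwise tests (Birgé, 1983), iterative hard thresholding (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014), warm-started proximal iterations (Wang, Liu and Zhang, 2014), and a maximum-norm matrix correction like that of Datta and Zou (2017).

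Section 2 gives the model. Section 3 develops the method and its properties, and Section 4 studies the role of validation data. Section 5 specifies the algorithm, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Notation and model setup

Let $Z=(1,Z_1,\ldots,Z_p)^{\mathrm T}$, with coordinates indexed by $0,\ldots,p$, and let $\sigma(t)=e^t/(1+e^t)$. The true response satisfies
$$P(Y=1\mid Z=z)=\sigma(\beta^{\mathrm T}z).$$
The recorded response $Y^*$ has misclassification probabilities
$$\gamma_{01}(z)=P(Y^*=1\mid Y=0,Z=z),\qquad \gamma_{10}(z)=P(Y^*=0\mid Y=1,Z=z).$$
With $A=\gamma_{01}$ and $B=1-\gamma_{01}-\gamma_{10}$,
$$\mu^*(z):=P(Y^*=1\mid Z=z)=A(z)+B(z)\sigma(\beta^{\mathrm T}z).$$
The main sample consists of $n$ independent copies of $(Y^*,Z)$. A validation sample, if there is one, reveals $Y$ for $n_v$ randomly chosen subjects. Put
$$S=\{0\}\cup\{j:\beta_j\ne0\},\qquad \beta_{\min}=\min_{j\in S\setminus\{0\}}|\beta_j|,\qquad L=\log(np),\qquad \epsilon=\sqrt{L/n}.$$
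We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

Let $\mathcal C\subset\{1,\ldots,p\}$ index the continuous covariates. The others may be discrete. For $J\subset\mathcal C$ we write $z=x+w$ and $Z=X+W$, where $x$ keeps the coordinates in $J$ and $w$ keeps the rest, including the leading 1. We regard $\mathbb R^J$ as a subspace of $\mathbb R^{p+1}$. The following conditions involve fixed constants, with $m\le|\mathcal C|$ and $d\ge 2m$.

**(C1)** $\|\beta\|\le R$. Every unit vector $a$ satisfies $E\exp\{(a^{\mathrm T}Z)^2/C_0\}\le2$ and $E(a^{\mathrm T}Z)^2\ge c_0$.

**(C2)** For each nonempty $J\subset\mathcal C$ with $|J|\le d$, the vector $X$ has a conditional density $f_J(x\mid w)$ given $W$. The analyst has a set $\mathcal W_J$ and a function $q_J$, not depending on the main sample, such that:

- $E\{1(W\in\mathcal W_J)(a^{\mathrm T}W)^2\}\ge c_0\|a\|^2$ for all $a$ supported outside $J$;
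- $q_J(x\mid w)\ge\underline q(\|x\|)$ for $w\in\mathcal W_J$, where $\underline q$ is a fixed, positive, nonincreasing function;
- $E\{1(W\in\mathcal W_J)\int(q_J-f_J)^2(x\mid W)\,dx\}\le C_0\epsilon^2$.

**(C3)** There is an unknown unit vector $v^*$, the *anchor*, with at most $m$ nonzero entries, all in $\mathcal C$, such that $\beta^{\mathrm T}v^*\ge b_0>0$. For all $z$ and $t$,
$$\gamma_{01}(z+tv^*)=\gamma_{01}(z),\qquad\gamma_{10}(z+tv^*)=\gamma_{10}(z).$$

**(C4)** $\max\{\gamma_{01}(Z),\gamma_{10}(Z)\}\le(1-\kappa)/2$ almost surely, where $\kappa>0$.

Condition (C4) is the bounded-noise condition associated with Massart and Nédélec (2006), applied to each class separately. Throughout, $c$ and $C$ denote positive constants that depend only on $m,d,R,b_0,\kappa,c_0,C_0$ and $\underline q$.

**Remark 1.** For $m=1$, (C3) says that some continuous covariate with $|\beta_j|\ge b_0$ does not affect the errors.

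More generally, suppose that the error probabilities are unknown functions of $\Lambda^{\mathrm T}z$, where $\Lambda$ is an unknown and possibly dense matrix. Then (C3) holds if, for some $I\subset\mathcal C$ of size $m$, the subvector $\beta_I$ is at distance at least $b_0$ from the column space of the rows $\Lambda_I$. The anchor is the normalized residual. This includes mechanisms driven by a few linear predictors or principal components.

**Remark 2.** Knowledge of the covariate law is the model-X assumption of Candès et al. (2018). For centered Gaussian covariates whose covariance eigenvalues are bounded away from zero and infinity, (C2) holds with $q_J=f_J$ and $\mathcal W_J=\{w:\|E(X\mid W=w)\|\le C\}$.

The covariance may be unknown if $p\ge n$ and its inverse has boundedly many nonzero entries per row. The estimator of Cai, Liu and Luo (2011), computed on a held-out part of the sample, then has operator-norm error $O(\epsilon)$ with probability tending to one. On that event the plug-in densities satisfy (C2).

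## 3 Semiparametric method

### 3.1 Estimating functions

The method rests on the identity
$$(1+e^{\beta^{\mathrm T}z})\,\mu^*(z)=A(z)+\{A(z)+B(z)\}\,e^{\beta^{\mathrm T}z}.\tag{1}$$
Along an anchor, the right side solves a linear differential equation with constant coefficients. Integration by parts turns this into moment conditions that do not involve $A$ or $B$.

Split the sample into four folds of size $n'=\lfloor n/4\rfloor$. For a function $g$ with bounded support in $x$, define on a given fold
$$\widehat E_J[g]=\frac1{n'}\sum_i\frac{Y_i^*\,g(Z_i)\,1(W_i\in\mathcal W_J)}{q_J(X_i\mid W_i)},$$
and let $E_J[g]$ be its expectation.

For every $I\subset\mathcal C$ of size $m$, take a $1/n$-net of the unit sphere of $\mathbb R^I$, and label each of its points $v$ by $I(v)=I$. The union $\mathcal V$ of these nets can be chosen to have at most $(3np)^m$ elements. For the analysis, fix $v^\circ\in\mathcal V$ with $\|v^\circ-v^*\|\le1/n$ and $I(v^\circ)\supset\operatorname{supp}(v^*)$.

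Let $\mathcal E_\theta=\{w:|\theta^{\mathrm T}w|\le H\}$. By (C1), (C2) and the Cauchy–Schwarz inequality, we can fix the constant $H$ so that
$$E\{1(W\in\mathcal W_J\cap\mathcal E_\theta\cap\mathcal E_{\theta'})(a^{\mathrm T}W)^2\}\ge c_0\|a\|^2/2\tag{2}$$
whenever $\|\theta\|,\|\theta'\|\le R$ and $a$ is supported outside $J$.

Let $\chi(t)=e^{-1/(1-t^2)}1(|t|<1)$. Relative to a unit vector $v\in\mathbb R^J$, we use the coordinates
$$t=v^{\mathrm T}z,\qquad y=x-tv,\qquad z^\perp=y+w .$$

Take a base point $\theta$ with $\|\theta\|\le R$, and directions $v_1,\ldots,v_\ell\in\mathcal V$ with $b_i:=\theta^{\mathrm T}v_i\ge b_0/4$. Let $J=\bigcup_iI(v_i)$, and suppose that $\ell,|J|\le d$. Writing $\partial_i$ for the derivative along $v_i$, put
$$M_i=\partial_i(\partial_i-b_i)^2,\qquad M=M_1\cdots M_\ell .$$

Use the coordinates relative to $v_1$, so that $\theta^{\mathrm T}z=b_1t+\eta$ with $\eta=\theta^{\mathrm T}z^\perp$. The functions
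$$t^i\sigma^{(l)}(b_1t+\eta),\qquad i\in\{0,1\},\quad 0\le l\le3\ell,$$
are linearly independent on $(-1,1)$. Indeed, $\sigma^{(l)}$ has infinitely many complex poles, each of order exactly $l+1$. Hence $\chi$ times their span contains unique functions $\phi_0,\phi_1$ satisfying
$$\int\phi_{j}(t)\,t^i\sigma^{(l)}(b_1t+\eta)\,dt=1(i=j,\ l=3\ell).\tag{3}$$
These are obtained by inverting a Gram matrix, so they are smooth in $(t,b_1,\eta)$. Define
$$\Phi(z)=\frac{1(w\in\mathcal E_\theta)\,\chi(\|y\|^2)}{(b_1\cdots b_\ell)^3}\,(\phi_0\,z^\perp+\phi_1v_1),\qquad g=M^\dagger\Phi,$$
where $M^\dagger$ is the formal adjoint of $M$. Finally, set
$$\widehat\psi=\widehat E_J\big[(1+e^{\theta^{\mathrm T}z})\,g\big],\qquad \widehat D=-\widehat E_J\big[e^{\theta^{\mathrm T}z}\,g\,z^{\mathrm T}\big],\tag{4}$$
with expectations $\psi$ and $D$.

**Proposition 1.** *Assume (C1)–(C3) and $B(Z)\ge\kappa$ almost surely. Let $\Delta=\beta-\theta$.*

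*(a) $\|D\|\le C$.*

*(b) If some $v_i$ equals $v^\circ$, then $\|\psi-D\Delta\|\le C(\epsilon+\|\Delta\|^2)$. The term $\epsilon$ is absent if $m=1$ and $q_J=f_J$.*

*(c) If $v_1=v^\circ$, then $a^{\mathrm T}Da\ge(c-C\epsilon-C\|\Delta\|)\|a\|^2$ for all $a$.*

### 3.2 Penalized estimator

Section 5 constructs a pilot estimator $\widetilde\beta$. Taking it as the base point, we solve the penalized estimating equation
$$\widehat U(\theta)-\dot\rho_\lambda(\theta)=0,\qquad \widehat U(\theta):=\widehat\psi-\widehat D(\theta-\widetilde\beta),\tag{5}$$
for each pair of directions. Here $\dot\rho_\lambda$ is a subgradient of the MCP penalty on the slopes. Comparing the solutions yields the estimator $\widehat\beta$ and the selected set $\widehat S=\{0\}\cup\{j:\widehat\beta_j\ne0\}$. The procedure uses the constants in (C1)–(C4) and an upper bound $s$ on $|S|$.

**Theorem 1.** *Assume (C1)–(C4) and $|S|\le s\le c/\epsilon$. With probability at least $1-(np)^{-1}$, the following hold.*

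*(i) $\|\widetilde\beta-\beta\|\le C\sqrt{sL/n}$.*

*(ii) If $\beta_{\min}\ge C\sqrt{L/n}$, then $\widehat S=S$ and $\|\widehat\beta-\beta\|_\infty\le C\sqrt{L/n}$.*

*Both estimators use only the main sample and are computed in time polynomial in $n$ and $p$.*

Part (ii) does not require knowing the sparsity, since one may take $s=\lfloor c/\epsilon\rfloor$. For $m=1$, Section 5.4 defines a refitted estimator $\check\beta$. For each unit vector $\alpha$ supported on $S$, it also defines a variance estimator $\widehat V_\alpha$.

**Theorem 2 (Oracle property).** *Consider any sequence of models satisfying the conditions of Theorem 1(ii), with $m=1$, $q_J=f_J$ and $d\ge4R^2/b_0^2$. Suppose that $sL/\sqrt n\to0$. Then:*

*(i) (Sparsity) $P(\widehat S=S)\to1$.*

*(ii) (Asymptotic normality) For any sequence of unit vectors $\alpha$ supported on $S$,*
$$\sqrt{n'}\,\widehat V_\alpha^{-1/2}\,\alpha^{\mathrm T}(\check\beta-\beta)\stackrel{d}{\longrightarrow}\mathcal N(0,1),$$
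*and $c\le\widehat V_\alpha\le C$ with probability tending to one.*

**Remark 3.** Neither theorem requires the anchor to be unique or separated from invalid directions. The constants are uniform over all measurable error mechanisms satisfying (C3) and (C4), and the anchor need not be recovered.

## 4 The role of validation data

Consider two weaker conditions.

**(C2′)** Condition (C2) holds, except that $\underline q$ need only be positive on $[0,2]$. This allows bounded covariates.

**(C4′)** $\gamma_{01}(Z)+\gamma_{10}(Z)\le1-\kappa$ almost surely.

**Theorem 3.** *Theorems 1 and 2 remain true with (C2′) and (C4′) in place of (C2) and (C4), provided that the procedure is also given $n_v\ge C\log(np)$ validated responses.*

The validated responses only locate $\beta$ to constant accuracy. All further precision comes from the misclassified responses. The next theorem shows what happens when an assumption is removed. Let $e_j$ denote the $j$th coordinate vector.

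**Theorem 4.** *Let $p\ge3$ and $0<\varrho\le1$. Unless stated otherwise, let $Z_1,\ldots,Z_p$ be independent standard normal variables. The following lower bounds hold for the worst-case value of $P(\widehat S\ne S)$, for every selector $\widehat S$.*

*(a) (No anchor) Let $\beta=e_1+\varrho e_j$ with $j\ge2$ unknown, and allow all error probabilities with values in $[1/8,3/8]$. The bound is*
$$1-C\{1+n_v\varrho^2+ne^{-1/(2\varrho^2)}\}/\log(p-1).$$
*With error-free responses, the bound is $1-C(1+n\varrho^2)/\log(p-1)$.*

*(b) (The threshold $1/2$) There are two models, with $\beta=e_1$ and $\beta=e_2$, that satisfy (C1)–(C3) and (C4′) and have $\gamma_{01},\gamma_{10}<1/2$ everywhere. The main sample has the same law under both. The bound is $e^{-Cn_v}/4$ for every $n$.*

*(c) (Unknown covariate law) Let $n_v=0$ and $\beta\in\{e_1,e_1+\varrho e_2\}$. Let $e_1$ be a known anchor, and let the error probabilities lie in $[1/8,3/8]$. Suppose that the covariate density is known only to lie between $1/2$ and $3/2$ times the standard normal density. The bound is $1/2-ne^{-1/(128\varrho^2)}$.*

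**Remark 4.** Suppose that $p\ge n$ and $\log p=o(n/\log n)$. By (a), the condition on $\beta_{\min}$ in Theorem 1 has the optimal order even for error-free data. Without an anchor, selection at that order requires $n_v\ge cn$, which is the regime of Guo, Yi and Wang (2026). By (b), the order of $n_v$ in Theorem 3 is optimal for the stated error probability.

## 5 Implementation procedures

The four steps below use the four folds in turn. The tuning constants are fixed in the proofs, and every iteration runs for $\lceil C\log n\rceil$ steps. If a required choice does not exist, the procedure returns zero. Running times count arithmetic operations and evaluations of $q_J$, of membership in $\mathcal W_J$, and of fixed smooth functions.

### 5.1 Candidate estimates

Take each $v\in\mathcal V$ and each $b$ in a grid of mesh $1/n$ on $[b_0/2,R]$. Put $J=I(v)$, $h_b=\chi''+b\chi'$ and
$$\widehat G(\theta)=\widehat E_J\Big[\chi(\|y\|^2)\,h_b(t)\big\{1+(e^{bt}-1)\sigma(\theta^{\mathrm T}z^\perp)\big\}z^\perp\Big]+(v^{\mathrm T}\theta-b)v .$$
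Starting from zero, iterate
$$\theta\leftarrow\Pi_R\,\mathcal H_k\{\theta-\tau\widehat G(\theta)\}.$$
Here $\mathcal H_k$ keeps the $k$ entries of largest absolute value, $k\ge2s$ is a constant multiple of $s$, and $\Pi_R$ projects onto the ball of radius $R$. Retain the output $(v,\theta)$ as a *candidate* if $v^{\mathrm T}\theta\ge b_0/2$.

### 5.2 Pilot estimator

Distant candidates are compared using the following lemma. For $1\le j\le2m$, let $\Xi_j$ be the compact set of triples $\xi=(v,\alpha,\eta)\in\mathbb R^j\times\mathbb R^j\times\mathbb R$ with
$$\|v\|=1,\qquad\|\alpha\|\le R,\qquad v^{\mathrm T}\alpha\ge b_0/2,\qquad|\eta|\le H.$$
Let $\mathcal F(\xi)\subset L^\infty(\mathbb R^j)$ consist of the functions $A(x)+B(x)\sigma(\alpha^{\mathrm T}x+\eta)$ in which $A$ and $B$ are constant along $v$, and $A$ and $1-A-B$ take values in $[0,(1-\kappa)/2]$. Call $\xi$ and $\xi'$ *$r$-separated* if $\|(\alpha,\eta)-(\alpha',\eta')\|\ge r$.

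**Lemma 1.** *For each $r>0$, finitely many open balls cover the $r$-separated pairs in $\Xi_j^2$, with the following property. Each ball carries a function $\varphi\in C_c^\infty(\mathbb R^j)$ and a number $\omega$ such that, for every $(\xi,\xi')\in\Xi_j^2$ in the ball,*
$$\int\varphi F\ge\omega+1\quad\text{for all }F\in\mathcal F(\xi),\qquad\int\varphi F\le\omega-1\quad\text{for all }F\in\mathcal F(\xi').$$

This finite table does not depend on $n$ or $p$, and we treat it as part of the algorithm.

Fix a small constant $r_0\le b_0/4$. For a *challenger* $(v,\theta)$ and a *defender* $(v',\theta')$, let $J=I(v)\cup I(v')$ and define a statistic $T$ as follows.

- If $\theta=\theta'$, set $T=0$.
- If $0<\|\theta-\theta'\|<r_0$, set $T=(\theta-\theta')^{\mathrm T}\widehat\psi/\|\theta-\theta'\|$. Here $\widehat\psi$ is (4) with base point $\theta'$ and directions $(v,v')$.
- If $\|\theta-\theta'\|\ge r_0$, put $r=r_0\sqrt{c_0}/2$. Let $\mathcal G$ be the set of $w\in\mathcal W_J\cap\mathcal E_\theta\cap\mathcal E_{\theta'}$ for which $(v,\theta_J,\theta^{\mathrm T}w)$ and $(v',\theta'_J,\theta'^{\mathrm T}w)$ are $r$-separated. For $w\in\mathcal G$, take $(\varphi_w,\omega_w)$ from the first ball of Lemma 1 containing this pair. For other $w$, set both to zero. Then
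$$T=\widehat E_J[\varphi_w(x)]-\frac1{n'}\sum_i\omega_{W_i}.$$

The pilot $\widetilde\beta$ is the coefficient vector of the defender whose maximum of $T$ over all challengers is smallest.

For Theorem 3, place $\lceil CL\rceil$ validated subjects in the second fold. Find the candidate with the smallest logistic loss on their true responses, and discard all candidates farther than $r_0/3$ from it. Then proceed as above. The third case no longer occurs.

### 5.3 Variable selection

Let $\mathcal V_1=\{v\in\mathcal V:v^{\mathrm T}\widetilde\beta\ge b_0/2\}$. For each ordered pair $(v,v')\in\mathcal V_1^2$, compute (4) at the base point $\widetilde\beta$. Call the pair *certified* if some matrix $D'$ satisfies
$$\|D'-\widehat D\|_{\max}\le C_1\epsilon,\qquad D'+D'^{\mathrm T}\succeq2c_1I.\tag{6}$$
This is a semidefinite feasibility problem. The proof leaves slack in both constraints, so an approximate solver suffices.

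For each certified pair, solve (5) by starting at $\widetilde\beta$ and iterating $\theta\leftarrow\mathcal T\{\theta+\tau\widehat U(\theta)\}$. The map $\mathcal T$ leaves the intercept unchanged and applies the MCP threshold
$$x\mapsto\operatorname{sgn}(x)\min\{|x|,\ (1+\zeta)(|x|-\tau\lambda)_+\}$$
to each slope. Here $\lambda=C_2\epsilon$ and $\zeta>0$ is a small constant.

Call $v$ *admissible* if all pairs $(v,v')$ with $v'\in\mathcal V_1$ are certified and their outputs select the same covariates. Choose the admissible $v$ whose outputs have the smallest $\ell_\infty$ diameter. Let $\widehat\beta$ be the output of the pair $(v,v)$.

### 5.4 Refitting when $m=1$

In this case $\mathcal V_1$ consists of at most $4R^2/b_0^2$ signed coordinate vectors. For each $v\in\mathcal V_1$, list all of $\mathcal V_1$ with $v$ first. Choose a list whose matrix $\widehat D$ on the third fold satisfies (6).

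Recompute (4) for that list on the fourth fold. Let $\check\beta$ be supported on $\widehat S$ and solve $\widehat U(\check\beta)_{\widehat S}=0$. Let $\widehat\Omega$ be the empirical second-moment matrix of the summands of $\widehat\psi_{\widehat S}$, and put
$$\widehat V_\alpha=\alpha_{\widehat S}^{\mathrm T}\,\widehat D_{\widehat S\widehat S}^{-1}\,\widehat\Omega\,\widehat D_{\widehat S\widehat S}^{-\mathrm T}\,\alpha_{\widehat S}.$$

## 6 Discussion

Under the conditions above, one unknown direction along which the errors are constant reduces the required number of validated responses from order $n$ to zero or order $\log(np)$. It also removes the need for any smoothness of the error mechanism.

The results have several limitations. They use the logit link through (1), and without validation data they rely on that link being correct. The running time is polynomial, but its exponent grows with $m$, and the table in Lemma 1 comes from a compactness argument. We have not optimized the constants or run numerical studies. We prove asymptotic normality only for $m=1$ and make no efficiency claim.

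The error bounds are also real restrictions. The simulation mechanisms of Guo, Yi and Wang (2026) satisfy (C3) with $m=1$, since $Z_6$ and $Z_{10}$ are anchors there. However, they violate (C4) and (C4′) for some covariate values. Extending the theory to such mechanisms, and to other links, remains open.

## Appendix: Proofs

We may assume that (C4) or (C4′) holds at every $z$. Truncating or rescaling $(\gamma_{01},\gamma_{10})$ where the bound fails preserves both (C3) and the law of the data. In particular, $B\ge\kappa$.

Each step is analyzed conditionally on the earlier folds. "With high probability" means with probability at least $1-(np)^{-a}$, where the constant $a$ can be made arbitrarily large by increasing $C$. We use only polynomially many such events, so a union bound gives the stated probability.

Put $\delta=\sqrt s\,\epsilon$. Since $s\epsilon\le c$, we have $\delta^2\le c\epsilon$. The quantities $\epsilon$, $\delta$ and $s\epsilon$ can all be made as small as required.

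### A Preliminary results

Let $O$ be a rotation of the coordinates $I(v^\circ)$ with $Ov^\circ=v^*$ and $\|O-I\|\le1/n$. Put
$$A^\circ(z)=A(Oz),\qquad B^\circ(z)=B(Oz),\qquad\mu^\circ=A^\circ+B^\circ\sigma(\beta^{\mathrm T}z).$$
Then $A^\circ$ and $B^\circ$ are constant along $v^\circ$, and (1) holds for $(\mu^\circ,A^\circ,B^\circ)$. Write
$$\langle F\rangle=E\Big\{1(W\in\mathcal W_J)\int F(x+W)\,dx\Big\}.$$

**Lemma 2.** *Let $g$ vanish for $\|x\|>K$, where $K$ is a constant with $\underline q(K)>0$. Suppose that $|g|+\|\nabla_xg\|\le G(w)$.*

*(a) $|E_J[g]|\le C\|G(W)\|_{L^2}$.*

*(b) If $J\supset I(v^\circ)$, then $|E_J[g]-\langle g\mu^\circ\rangle|\le C\epsilon\|G(W)\|_{L^2}$. The difference is zero if $m=1$ and $q_J=f_J$.*

*(c) If $G(W)$ has bounded sub-exponential norm, then $|\widehat E_J[g]-E_J[g]|\le C\epsilon$ with high probability.*

*Proof.* The summands are bounded by $G(W)/\underline q(K)$. This gives (a), and Bernstein's inequality gives (c).

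For (b), note that $E_J[g]=\langle g\mu^*f_J/q_J\rangle$. By (C2) and the Cauchy–Schwarz inequality, this is within $C\epsilon\|G\|_{L^2}$ of $\langle g\mu^*\rangle$. A change of variables gives
$$\int g\,(A^\circ-A)\,dx=\int\{g(O^{-1}z)-g(z)\}A(z)\,dx=O\{G(w)/n\}.$$
The same argument applies to $B$, with $g\sigma(\beta^{\mathrm T}z)$ in place of $g$. If $m=1$, then $v^\circ=v^*$ and $O=I$. ∎

We also need the following bound. For every $a$, every unit $v\in\mathbb R^J$ and all $\|\theta\|,\|\theta'\|\le R$,
$$E\Big[1(W\in\mathcal W_J\cap\mathcal E_\theta\cap\mathcal E_{\theta'})\int\chi(\|y\|^2)\{(a^{\mathrm T}z^\perp)^2+(a^{\mathrm T}v)^2\}\,dy\Big]\ge c\|a\|^2.\tag{7}$$
If $|J|=1$, the integral means evaluation at $y=0$. By rotational symmetry in $y$, the integral is at least $c\{\|a_J\|^2+(a^{\mathrm T}W)^2\}$. Now apply (2) twice: to $a_{J^c}$, and to $e_0$, which shows that the event has probability at least $c_0/2$.

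**Proof of Proposition 1.** Write $u=\beta^{\mathrm T}z$ and $\tilde u=\theta^{\mathrm T}z$, and let $a$ be a unit vector. On the support of $g$ we have $\|x\|\le2$ and $|\tilde u|\le C$. There, $a^{\mathrm T}g$ and its $x$-gradient are bounded by $C(1+|a^{\mathrm T}w|)$. Lemma 2 therefore applies to all the functions below, and part (a) follows from Lemma 2(a).

*(b)* By Lemma 2(b),
$$a^{\mathrm T}(\psi-D\Delta)=\big\langle a^{\mathrm T}g\,\{1+e^{\tilde u}(1+\Delta^{\mathrm T}z)\}\mu^\circ\big\rangle+O(\epsilon).$$
Let $Q=e^u-e^{\tilde u}(1+\Delta^{\mathrm T}z)$. By (1),
$$\{1+e^{\tilde u}(1+\Delta^{\mathrm T}z)\}\mu^\circ=A^\circ+(A^\circ+B^\circ)e^{\tilde u}(1+\Delta^{\mathrm T}z)+B^\circ\{1-\sigma(u)\}Q .$$
Consider a line parallel to $v_i=v^\circ$, with arc length $t$. On it, the first two terms are a linear combination of $1$, $e^{b_it}$ and $te^{b_it}$, all of which $M_i$ annihilates.

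The operators $M_1,\ldots,M_\ell$ commute, so $g$ is $M_i^\dagger$ applied to a function that is smooth and compactly supported in $x$. Integrating along these lines shows that the first two terms contribute zero. No smoothness of $A^\circ$ or $B^\circ$ is used.

For the last term, Taylor's formula gives $0\le Q\le(\Delta^{\mathrm T}z)^2\max(e^u,e^{\tilde u})/2$. Since $\{1-\sigma(u)\}e^u\le1$ and $e^{\tilde u}\le C$, this term is at most $C(\Delta^{\mathrm T}z)^2$. It contributes $O(\|\Delta\|^2)$.

*(c)* Replace $\mu^\circ$ by $\tilde\mu=A^\circ+B^\circ\sigma(\tilde u)$, which differs from it by at most $|\Delta^{\mathrm T}z|$. We have
$$e^{\tilde u}\tilde\mu=(A^\circ+B^\circ)e^{\tilde u}-B^\circ\sigma(\tilde u).$$
The first term, multiplied by $a^{\mathrm T}z$, is annihilated as in (b). Hence
$$a^{\mathrm T}Da=\big\langle a^{\mathrm T}g\,B^\circ\sigma(\tilde u)\,a^{\mathrm T}z\big\rangle+O(\epsilon+\|\Delta\|).$$

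Suppose first that $B^\circ$ is smooth in $x$. Its derivatives are constant along $v_1$. Leibniz's rule therefore gives
$$M\{B^\circ\sigma(\tilde u)a^{\mathrm T}z\}=(b_1\cdots b_\ell)^3B^\circ\sigma^{(3\ell)}(\tilde u)\,a^{\mathrm T}z+\sum_{l<3\ell}(k_l+k_l't)\,\sigma^{(l)}(\tilde u),$$
where $k_l$ and $k_l'$ do not depend on $t$. Integrate by parts, write $a^{\mathrm T}z=a^{\mathrm T}z^\perp+t\,a^{\mathrm T}v_1$, and apply (3). This yields
$$\int a^{\mathrm T}g\,B^\circ\sigma(\tilde u)\,a^{\mathrm T}z\,dx=1(w\in\mathcal E_\theta)\int\chi(\|y\|^2)\,B^\circ\,\{(a^{\mathrm T}z^\perp)^2+(a^{\mathrm T}v_1)^2\}\,dy .$$
Neither side contains a derivative of $B^\circ$. Mollification in $x$ preserves constancy along $v_1$, so the identity extends to bounded measurable $B^\circ$. Now use $B^\circ\ge\kappa$ and (7). ∎

**Proof of Lemma 1.** We first show that $\mathcal F(\xi)$ and $\mathcal F(\xi')$ are disjoint unless $(\alpha,\eta)=(\alpha',\eta')$. Suppose that $F$ belongs to both. Put $u=\alpha^{\mathrm T}x+\eta$, $u'=\alpha'^{\mathrm T}x+\eta'$ and $\bar\gamma=(1-\kappa)/2$. Almost everywhere,
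$$(1-\bar\gamma)\sigma(u)\le F\le\bar\gamma+\sigma(u').$$
If $\alpha'$ is not a positive multiple of $\alpha$, then there are open sets on which $u$ and $-u'$ are both arbitrarily large. This contradicts $\bar\gamma<1/2$. Hence $u'=k_1u+k_0$ with $k_1>0$.

Average the identity $A+B\sigma(u)=A'+B'\sigma(u')$ over translations in growing balls of the hyperplane $\alpha^\perp$. Pass to weak-* limits along a subsequence. The limits of $A$ and $B$ are invariant along both $\alpha^\perp$ and $v$. Since $v^{\mathrm T}\alpha\ne0$, they are constants. The same holds for the limits of $A'$ and $B'$.

We obtain the same identity with constant coefficients and $B,B'\ge\kappa$. Letting $u\to\pm\infty$ gives $A=A'$ and $B=B'$. Thus $u=u'$, which proves the claim.

Next, let $\xi_i\to\xi$ and $F_i\in\mathcal F(\xi_i)$. Along a subsequence, $A_i$ and $B_i$ converge weak-*. Their bounds pass to the limit. So do the relations $\int A_i\,\partial_{v_i}h=\int B_i\,\partial_{v_i}h=0$ for $h\in C_c^\infty$. The logistic factors converge locally uniformly. Thus $F_i$ has a weak-* limit point in $\mathcal F(\xi)$. In particular, each convex set $\mathcal F(\xi)$ is weak-* compact.

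For an $r$-separated pair, the Hahn–Banach theorem gives a strictly separating function $\varphi\in L^1$. By density and rescaling, we may take $\varphi\in C_c^\infty$, with margin 2 on either side of some $\omega$. By the preceding paragraph, margin 1 persists in a ball around the pair. The set of $r$-separated pairs is compact, so finitely many balls cover it. ∎

### B Proofs of Theorems 1–3

**Proof of Theorem 1.**

*Step 1: Some candidate is accurate.* Take $v=v^\circ$ and, for the moment, $b=\beta^{\mathrm T}v^\circ$. On a line parallel to $v$, write $u=\beta^{\mathrm T}z=bt+\eta$. The function $h_b$ is orthogonal to $1$ and $e^{bt}$, and $\sigma''-\sigma'=-2\sigma\sigma'$. Therefore
$$N:=-\int h_b\,\mu^\circ\,dt=2b^2B^\circ\int\chi(t)\sigma(u)\sigma'(u)\,dt>0 .$$
Identity (1) gives $\int h_be^{bt}\mu^\circ\,dt=e^{-\eta}N$. It follows that
$$\int h_b\{1+(e^{bt}-1)\sigma(\theta^{\mathrm T}z^\perp)\}\mu^\circ\,dt=N(1+e^{-\eta})\{\sigma(\theta^{\mathrm T}z^\perp)-\sigma(\beta^{\mathrm T}z^\perp)\}.$$
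The weight $N(1+e^{-\eta})$ equals $\int h_b(e^{bt}-1)\mu^\circ\,dt$, so it is at most $C$. It is at least $c$ when $w\in\mathcal E_\beta$ and $\|y\|\le1$.

The mean value theorem, (7) and Lemma 2(b) now show that, for $\|\theta\|\le R$,
$$\|E\widehat G(\theta)-\Gamma(\theta)(\theta-\beta)\|\le C\epsilon,$$
where $\Gamma(\theta)$ is symmetric and $cI\preceq\Gamma(\theta)\preceq CI$. Moving $b$ to the nearest grid point changes $E\widehat G$ by $O(1/n)$, so the bound persists.

For fixed $\theta$ and a fixed unit vector $a$, the summands of $a^{\mathrm T}\widehat G(\theta)$ are sub-Gaussian. With high probability, $\widehat G$ and $E\widehat G$ are $Cp$-Lipschitz. Take a $1/(np)$-net of the $k$-sparse $\theta$ in the ball, and a $1/2$-net of the $(k+s)$-sparse unit vectors $a$. Their logarithmic cardinalities are $O(sL)$. Hence, with high probability,
$$\|\{\widehat G(\theta)-E\widehat G(\theta)\}_I\|\le C\delta$$
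for all such $\theta$ and all $|I|\le k+s$.

Let $x=\theta-\tau\widehat G(\theta)$. Let $K$ be the set of indices kept by $\mathcal H_k$, and put $I=K\cup S$. Since $\|x_{S\setminus K}\|^2\le s(k-s)^{-1}\|x_{K\setminus S}\|^2$,
$$\|\mathcal H_kx-\beta\|\le\Big(1+\sqrt{\tfrac{s}{k-s}}\Big)\|(x-\beta)_I\|\le\Big(1+\sqrt{\tfrac{s}{k-s}}\Big)\{(1-c\tau)\|\theta-\beta\|+C\delta\}$$
for a small constant $\tau$. Choose $k/s$ large enough that the coefficient of $\|\theta-\beta\|$ is below one. The projection $\Pi_R$ preserves sparsity and does not increase the error.

After $C\log n$ iterations we obtain a candidate $(v^\circ,\theta^\circ)$ with $\|\theta^\circ-\beta\|\le C\delta$. We call it the *good* candidate.

*Step 2: The pilot is accurate.* With high probability, every statistic $T$ is within $C\epsilon$ of its mean. We claim that
$$\begin{aligned}ET&\le C\delta&&\text{if the defender is good},\\ ET&\ge c\min(\|\theta-\theta'\|,1)-C\delta&&\text{if the challenger is good}.\end{aligned}\tag{8}$$

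Suppose that $\|\theta-\theta'\|<r_0$, and put $\Delta=\beta-\theta'$. If the defender is good, Proposition 1(a) and (b) give $\|\psi\|\le C\delta$. If the challenger is good, then $\|\Delta-(\theta-\theta')\|\le C\delta$. Proposition 1 then gives
$$ET\ge(c-Cr_0)\|\theta-\theta'\|-C\delta.$$
The constants here do not depend on $r_0$, so we can fix $r_0$ with $Cr_0\le c/2$.

Now suppose that $\|\theta-\theta'\|\ge r_0$. Put
$$\pi(w)=\|(\theta-\theta')_J\|^2+\{(\theta-\theta')^{\mathrm T}w\}^2.$$
On $\mathcal W_J\cap\mathcal E_\theta\cap\mathcal E_{\theta'}$ we have $\pi\le4(R^2+H^2)$. By (2), the integral of $\pi(W)$ over this set is at least $c_0r_0^2/2=2r^2$. Hence $P(W\in\mathcal G)\ge r^2/\{4(R^2+H^2)\}$.

If either candidate is good, let $\tilde\mu=A^\circ+B^\circ\sigma(\theta^{\circ\mathrm T}z)$. Lemma 2(b) gives
$$ET=E\Big[1(W\in\mathcal G)\Big\{\int\varphi_W\tilde\mu\,dx-\omega_W\Big\}\Big]+O(\delta).$$
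For each $w\in\mathcal G$, the function $x\mapsto\tilde\mu(x+w)$ belongs to the class $\mathcal F$ of the good candidate. By Lemma 1, the expression in braces is at least $1$ for a good challenger and at most $-1$ for a good defender. This proves (8).

The good defender has $\max T\le C\delta$, so the winning defender does too. Testing the winner against the good challenger and using (8) gives $\|\widetilde\beta-\theta^\circ\|\le C\delta$. This proves part (i), and it shows that $v^\circ\in\mathcal V_1$.

*Step 3: Certified pairs containing $v^\circ$ select correctly.* Choose $C_1$ so that, with high probability, $\|\widehat D-D\|_{\max}\le C_1\epsilon/2$ for all pairs. By Proposition 1(c), we can choose $c_1$ so that $D+D^{\mathrm T}\succeq4c_1I$ for all pairs $(v^\circ,v')$. These pairs are then certified.

Consider any certified pair and any index set $I$ with $|I|\le k+2s$. Since $s\epsilon$ is small, the symmetric parts of $\widehat D_{II}$ and $D_{II}$ are at least $c_1/2$, and their operator norms are at most $C$. For a small constant $\tau$, there is thus a constant $\nu<1$ such that
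$$\|\mathrm{Id}-\tau\widehat D_{II}\|\le\nu.\tag{9}$$
Fix $\zeta$ with $(1+\zeta)\nu<1$.

Now let the pair be certified and contain $v^\circ$ in either position. By Proposition 1(b), $\|E\widehat U(\beta)\|\le C(\epsilon+\delta^2)\le C\epsilon$. For any $a$ of bounded norm that does not depend on the third fold, Lemma 2(c) gives, with high probability,
$$|a^{\mathrm T}\widehat U(\beta)|\le C\epsilon,\qquad\|a^{\mathrm T}(\widehat D-D)\|_\infty\le C\epsilon.\tag{10}$$

Let $\theta^{\rm or}$ be supported on $S$ and solve $\widehat U(\theta^{\rm or})_S=0$. Put $e=\theta^{\rm or}-\beta$, so that $e_S=\widehat D_{SS}^{-1}\widehat U(\beta)_S$. Applying (10) to coordinate vectors gives $\|e\|\le C\delta$ and $\|e\|_1\le Cs\epsilon$.

For $\alpha$ supported on $S$, let $a$ be supported on $S$ with $a_S=D_{SS}^{-\mathrm T}\alpha_S$. Then
$$\alpha^{\mathrm T}e=a^{\mathrm T}\widehat U(\beta)-a^{\mathrm T}(\widehat D-D)e.\tag{11}$$
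Apply (10) and (11) with $\alpha$ equal to each coordinate vector in $S$, and to each row of $D$ restricted to $S$. These vectors do not depend on the third fold. We need them only for pairs whose matrix $D_{SS}$ has symmetric part at least $c_1/2$, and that condition does not depend on the third fold either.

We obtain $\|e\|_\infty\le C\epsilon$ and $\|De\|_\infty\le C\epsilon$. Since $\widehat U(\theta^{\rm or})=\widehat U(\beta)-De-(\widehat D-D)e$, we also have $\|\widehat U(\theta^{\rm or})\|_\infty\le C\epsilon$.

Let $x^{\rm or}=\theta^{\rm or}+\tau\widehat U(\theta^{\rm or})$. For large $C_2$, we have $|x_j^{\rm or}|\le\tau\lambda/2$ outside $S$. If $\beta_{\min}/\epsilon$ is large enough, the slopes of $x^{\rm or}$ in $S$ lie in the region where $\mathcal T$ is the identity. Hence $\mathcal Tx^{\rm or}=\theta^{\rm or}$.

Suppose that an iterate $\theta$ is $k$-sparse and satisfies $\|\theta-\theta^{\rm or}\|\le C\delta$, as $\widetilde\beta$ does. Put $x=\theta+\tau\widehat U(\theta)$. Let $I$ consist of $\operatorname{supp}(\theta)\cup S$ and at most $s$ further indices. By (9),
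$$\|(x-x^{\rm or})_I\|\le\nu\|\theta-\theta^{\rm or}\|.$$
If $s$ indices outside $S$ had $|x_j|>\tau\lambda$, this would give $\sqrt s\,\tau\lambda/2\le C\sqrt s\,\epsilon$. That is false for large $C_2$.

Thus $\mathcal Tx$ is $2s$-sparse, and we can choose $I$ to contain its support. Since $\mathcal T$ is $(1+\zeta)$-Lipschitz in each coordinate,
$$\|\mathcal Tx-\theta^{\rm or}\|\le(1+\zeta)\nu\|\theta-\theta^{\rm or}\|.$$
By induction, the error is below $n^{-2}$ after $C\log n$ steps. At that point no index outside $S$ passes the threshold. The output therefore selects exactly $S$ and is within $C\epsilon$ of $\beta$ in $\ell_\infty$.

*Step 4: The final choice.* By Step 3, $v^\circ$ is admissible and its outputs have diameter at most $C\epsilon$. The chosen direction $v$ therefore has diameter at most $C\epsilon$ as well.

Its outputs include that of the certified pair $(v,v^\circ)$, to which Step 3 applies. All of its outputs select the same covariates. Hence $\widehat S=S$ and $\|\widehat\beta-\beta\|_\infty\le C\epsilon$, which proves part (ii).

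There are $(np)^{O(m)}$ candidates and pairs, and each requires polynomial time. ∎

**Proof of Theorem 2.** Part (i) follows from Theorem 1.

Every list in Section 5.4 contains $v^*=v^\circ$. The list that starts with $v^*$ is certified with high probability. Condition on the first three folds. For the chosen list, $D_{SS}$ has symmetric part at least $c_1/2$. The argument leading to (11) therefore applies on the fourth fold, with $e=\check\beta-\beta$.

Put $\Delta=\beta-\widetilde\beta$. We bound three remainder terms.

- The last term of (11) is $O_p(s\epsilon^2)=o_p(n^{-1/2})$.
- Proposition 1(b), without the term $\epsilon$, gives $E\,a^{\mathrm T}\widehat U(\beta)=O(\delta^2)=o(n^{-1/2})$.
- Chebyshev's inequality gives $a^{\mathrm T}(\widehat D-D)\Delta=O_p(\delta n^{-1/2})$.

Consequently,
$$\sqrt{n'}\,\alpha^{\mathrm T}e=\sqrt{n'}\,a^{\mathrm T}(\widehat\psi-\psi)+o_p(1).$$

Let $\xi$ denote one summand of $a^{\mathrm T}\widehat\psi$. It has bounded sub-Gaussian norm, and $E\xi=O(\delta)\to0$. By (4) and the Cauchy–Schwarz inequality,
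$$1=a^{\mathrm T}D\alpha=-E\{\xi\,\sigma(\widetilde\beta^{\mathrm T}Z)\,\alpha^{\mathrm T}Z\}\le C(E\xi^2)^{1/2}.$$
The variance of $\xi$ is thus bounded above and away from zero, and Lyapunov's central limit theorem applies.

Finally, $\widehat D_{SS}$ and $\widehat\Omega$ have entrywise errors $O_p(\epsilon)$. Their operator-norm errors are therefore $O_p(s\epsilon)=o_p(1)$. Hence $\widehat V_\alpha-\operatorname{Var}(\xi)\to0$ in probability. ∎

**Proof of Theorem 3.** The preceding proofs use (C4), beyond the bound $B\ge\kappa$, only for the third case of the statistic $T$. The same is true of the positivity of $\underline q$ beyond $[0,2]$. It suffices to show that the good candidate survives the discarding step.

For $\|\theta\|\le R$, the excess logistic risk lies between $c\|\theta-\beta\|^2$ and $C\|\theta-\beta\|^2$. The upper bound follows from (C1). The lower bound follows by restricting to the event that $|\theta^{\mathrm T}Z|$ and $|\beta^{\mathrm T}Z|$ are below a large constant, as in (2).

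The losses are sub-Gaussian, and the candidates are independent of the second fold. With high probability, all their empirical risks are therefore within $C\sqrt{L/n_v}$ of their means. Here $n_v$ denotes the number of validated subjects used.

The empirical minimizer has squared error at most $C\delta^2+C\sqrt{L/n_v}$. This is below $(r_0/4)^2$ when $n_v/L$ is a large constant. The minimizer is then within $r_0/3$ of $\theta^\circ$. ∎

### C Proof of Theorem 4

Let $P_0$ be the model with standard normal covariates, $\beta=e_1$ and $\gamma_{01}=\gamma_{10}=1/4$. Its observed mean is $\mu_0^*=1/4+\sigma(z_1)/2$. Put
$$d_j(z)=\{\sigma(z_1)-\sigma(z_1+\varrho z_j)\}/2,\qquad\text{so that}\quad|d_j|\le\varrho|z_j|/8.$$

*(a)* Let $\bar d_j$ be $d_j$ clipped to $[-1/8,1/8]$. Let $P_j$ have $\beta=e_1+\varrho e_j$, $\gamma_{01}=1/4+\bar d_j$ and $\gamma_{10}=1/4-\bar d_j$. Its observed mean equals $\mu_0^*$ whenever $|z_j|\le1/\varrho$.

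An unvalidated subject therefore contributes at most $Ce^{-1/(2\varrho^2)}$ to the Kullback–Leibler divergence from $P_j$ to $P_0$. A validated subject contributes at most $\varrho^2/8+CE\bar d_j^2\le C\varrho^2$. Fano's inequality over $j=2,\ldots,p$ gives the first bound.

With error-free responses, each subject contributes at most $\varrho^2/8$. This gives the second bound.

*(b)* Take $\beta=e_1$, $\gamma_{01}=\sigma(z_2)/2$ and $\gamma_{10}=\{1-\sigma(z_2)\}/2$. For the second model, exchange the indices 1 and 2. Each model has an anchor and $B=1/2$. Both have
$$\mu^*=\{\sigma(z_1)+\sigma(z_2)\}/2.$$
The two laws of a validated observation are mutually absolutely continuous. Their Hellinger affinity is a constant $\pi_0>0$. Le Cam's inequality bounds the larger error probability below by $\pi_0^{2n_v}/4$.

*(c)* We use a random-sign construction in the manner of Robins and Ritov (1997). Let $\bar d$ be $d_2$ clipped to $[-1/64,1/64]$. Put
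$$d_0(z_2)=E\bar d(Z_1,z_2),\qquad a=16(\bar d-d_0).$$
Then $|a|\le1/2$, and $a$ has mean zero in $z_1$.

Divide the $z_3$-axis into $N$ cells of equal normal probability. Let $\xi(z_3)$ take independent random signs on these cells. Given $\xi$, multiply the normal density by $1+\xi(z_3)a(z_1,z_2)$, and set
$$\beta=e_1+\varrho e_2,\qquad\gamma_{01}=\tfrac14+d_0(z_2)+\tfrac1{16}\xi(z_3),\qquad\gamma_{10}=\tfrac12-\gamma_{01}.$$
Each such model is in the stated class. Averaging over $\xi$ gives
$$E_\xi(1+\xi a)=1,\qquad E_\xi\{(1+\xi a)\mu^*_\xi\}=\tfrac14+\bar d+\tfrac12\sigma(z_1+\varrho z_2).$$
The last expression equals $\mu_0^*$ when $|z_2|\le1/(8\varrho)$.

Suppose that the $n$ values of $Z_3$ lie in distinct cells and that all $|Z_{i2}|\le1/(8\varrho)$. On this event, the mixture density of the sample equals its density under $P_0$. The total variation distance is therefore at most $n^2/N+2ne^{-1/(128\varrho^2)}$. Le Cam's inequality, followed by $N\to\infty$, completes the proof. ∎
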